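# Cars and Trucks on Narrow Roads: A PTAS for Limited Supply Highway with Bounded Demand Ratio, and No PTAS in General under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** An instance of *Limited Supply Highway* consists of a path with edge capacities and a set of drivers, each with a subpath and a budget. One has to put tolls on the edges and select drivers who can afford their subpaths, within the capacities, so as to maximize the revenue. Grandoni and Wiese [ESA'19] gave a PTAS for drivers of unit demand and asked for a PTAS for arbitrary demands.

We extend their theorem to non-uniform demands. Let $N$ be the input size, $\Delta$ the ratio of the largest to the smallest demand, and $\kappa=1+\lfloor\log_2\Delta\rfloor$. We give a deterministic $(1+\epsilon)$-approximation with running time $N^{O_\epsilon(\kappa\log^2(2\kappa))}$, for arbitrary capacities and budgets. This is a PTAS whenever $\Delta$ is bounded.

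We also show that the theorem cannot be extended much further. Under the Exponential Time Hypothesis (ETH), for some constant $\epsilon>0$ the exponent cannot be lowered to $O(\kappa^{1-\gamma})$ for any $\gamma>0$. In particular, under ETH the question of Grandoni and Wiese has a negative answer, even for polynomially bounded input numbers.

## 1 Introduction

The input of the *Highway* problem is a path with $n$ edges together with $m$ drivers. Driver $i$ wants to travel along a subpath $P_i$ and has a budget $B_i\in\mathbb N^+$. Once we have chosen prices $p_e\ge0$ for the edges, she pays $p(P_i)=\sum_{e\in P_i}p_e$ if this is at most $B_i$, and nothing otherwise. We want to maximize the sum of the payments. The problem is strongly NP-hard [7] and has a PTAS [12].

Grandoni and Wiese [13] added limited supply to this model. In *NuLs-Highway* each edge $e$ has a capacity $u_e\in\mathbb N^+$ and each driver a demand $d_i\in\mathbb N^+$. Besides the prices we choose a set $S$ of drivers with $\sum_{i\in S:e\in P_i}d_i\le u_e$ for all $e$, and only the drivers in $S$ pay. The case where all demands are $1$ is called *Ls-Highway*.

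The main theorem of [13] is a PTAS for Ls-Highway. For general demands, that paper gives three further results:

- a polynomial-time $O(\log m)$-approximation;
- a PTAS for uniform budgets, with an indicated extension to budgets of bounded ratio;
- a $(1+\epsilon)$-approximation in time $(n\log U_{\max})^{O_\epsilon(\log U_{\max}\log m)}$, where $U_{\max}$ is the largest capacity.

Its Question 2 asks whether NuLs-Highway has a PTAS. We are not aware of later progress on this question.

### 1.1 Our Results and Technique

Let $N$ be the encoding length of the input, $\Delta=\max_i d_i/\min_i d_i$, and $\kappa=1+\lfloor\log_2\Delta\rfloor$. Our first result is proved in Section 2.

**Theorem 1.** *For every fixed $\epsilon>0$ there is a deterministic $(1+\epsilon)$-approximation for NuLs-Highway with running time $N^{O_\epsilon(\kappa\log^2(2\kappa))}$. In particular, there is a PTAS whenever $\Delta$ is bounded by a constant.*

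The case $\Delta=1$ is the main theorem of [13]. For polynomially bounded input numbers, Theorem 1 also lowers the exponent of their quasi-polynomial scheme from $O_\epsilon(\log^2N)$ to $O_\epsilon(\log N(\log\log N)^2)$.

We decompose the path recursively according to the optimal prices, as in [12], using a random shift as in [1]. A subproblem must know how much capacity is taken by longer drivers. With unit demands, one number suffices [13]: a long driver that ends inside a subinterval is treated as spanning it, and a layer of short drivers is deleted to make room. We borrow this deletion step. With non-uniform demands, however, one long driver may displace $\Delta$ layers, so we can forget her endpoint only about $\kappa$ levels further down.

Until then we describe the load by step functions, following [3], and we pay for the rounding with slack, an idea from [11]. Rounding each level separately would give about $\kappa^2$ steps, and rounding again at every level would accumulate too much error. We therefore merge levels as in a binary counter, which is the logarithmic method of [4]. Only $O_\epsilon(\log 2\kappa)$ step functions are then stored at a time, and each driver is rounded only that many times.

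#### The case of unbounded demand ratio

Our second result, proved in Section 3, shows that the exponent in Theorem 1 is almost optimal under ETH.

**Theorem 2.** *Assume ETH. There is a constant $\epsilon_0>0$ such that, for every $\gamma\in(0,1]$ and every computable $f$, NuLs-Highway has no $(1+\epsilon_0)$-approximation with running time $f(\kappa)N^{O(\kappa^{1-\gamma})}$. In particular, it has no PTAS.*

Together, the two theorems determine which bounds on the demand ratio allow a PTAS.

**Corollary 3.** *Assume ETH, and let $\psi:\mathbb N\to\mathbb N^+$ be computable and nondecreasing. NuLs-Highway restricted to $\Delta\le\psi(n)$ has a PTAS if and only if $\psi$ is bounded. For unbounded $\psi$ there is no PTAS even if all demands, capacities and budgets are at most $\psi(n)$.*

We reduce from the parameterized constraint satisfaction problem shown to be hard in [14]. Each variable gets its own scale of prices and capacities, and its value is the place where its tolls are collected. The difficulty is that tolls may be spread over many places. We prevent this by a cycle of inequalities between endpoints of drivers, some enforced by budgets and some by capacities. Encoding equalities by opposite inequalities is a familiar device from reductions based on grid tiling [15].

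We leave open whether general NuLs-Highway has a constant-factor approximation in polynomial time.

### 1.2 Other Related Work

For fixed prices, selecting the drivers is an instance of *Unsplittable Flow on a Path* (UFP), which asks for a maximum-weight set of tasks, each with a subpath and a demand, that respects the capacities. After a QPTAS [3] and a scheme with exponent $O_\epsilon(\log\log n)$ [9], a PTAS for UFP was found in [10]. An efficient PTAS is unlikely to exist [17]. Thus pricing and packing each have a PTAS, while by Theorem 2 their combination has none under ETH.

Limited supply has also been studied for graph pricing [8] and for envy-free pricing [5]. As in [13], we do not require envy-freeness. Bafna, Karthik and Minzer [2] sharpened the lower bound of [14], but we do not need their refinement.

### 1.3 Preliminaries

We write $[q]=\{1,\dots,q\}$ and $x^+=\max\{x,0\}$. The vertices of the path are $0,\dots,n$, and $P_i$ runs from $s_i$ to $t_i>s_i$. The *load* of a set $S$ of drivers on an edge $e$ is $\ell_S(e)=\sum_{i\in S:e\in P_i}d_i$.

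We always assume that selected drivers can afford their paths, since the others can be dropped. The profit is then $p(S)=\sum_{i\in S}p(P_i)$. We discard drivers that violate a capacity on their own, so the optimal profit $\mathrm{opt}$ is at least $B_{\max}=\max_iB_i$.

A *layer* of $S$ is an inclusion-minimal subset that uses the same edges as $S$. To *peel* $z$ layers means to remove a layer of $S$, then a layer of what is left, and so on, $z$ times.

**Lemma 4.** *A layer uses each edge at most twice. If an edge is still used after peeling $z$ layers, then each of these layers uses it.*

*Proof.* Among three subpaths with a common edge, one lies in the union of the other two. This gives the first claim. The second follows from the definition. ∎

**Theorem 5** ([11, Theorem 3.3]). *There is a deterministic PTAS for the UFP instances in which all tasks use a common edge.*

## 2 An Approximation Scheme for NuLs-Highway

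This section proves Theorem 1. We may assume that $\epsilon\le1/2$ is a power of $1/2$, and it suffices to obtain profit $(1-O(\epsilon))\mathrm{opt}$. We divide all demands and capacities by the smallest demand, so that $1\le d_i<2^\kappa$.

### 2.1 Hierarchical decomposition

Let $W=2nB_{\max}$, $H=\lceil\log_2(4nm/\epsilon)\rceil$ and $w_j=W/2^j$. A *cell* of level $j\in\{0,\dots,H\}$ is an interval $J=[aw_j,(a+1)w_j)\subseteq[0,W)$ with $a$ an integer. Its width is $w(J)=w_j$. The $O(nm/\epsilon)$ cells form a binary tree under inclusion.

A *potential* is a nondecreasing map $\phi:\{0,\dots,n\}\to[0,W)$. It induces the price $\phi(x)-\phi(x-1)$ on the edge $\{x-1,x\}$. Given $\phi$, let $V_J=\phi^{-1}(J)$ and let $E_J$ be the set of edges with both ends in $V_J$. If $J$ has children $J_1,J_2$, then $E_J$ consists of $E_{J_1}$, $E_{J_2}$ and at most one further edge, the *middle edge* of $J$.

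The *home* of driver $i$ is the smallest cell that contains $\phi(s_i)$ and $\phi(t_i)$. If it has level less than $H$, then $i$ uses its middle edge.

**Lemma 6.** *There are a potential $\phi$, with induced prices $p$, and a feasible set $S^0$ with $p(S^0)\ge(1-O(\epsilon))\mathrm{opt}$, such that the home $J$ of each $i\in S^0$ has level less than $H$ and*
$$\epsilon\, w(J)/2\le p(P_i)\le B_i/(1+\epsilon).\tag{1}$$

*Proof.* Take an optimal solution and give price $0$ to unused edges. Then no edge costs more than $B_{\max}$. Discard the drivers that pay less than $\epsilon B_{\max}/m$, and divide all prices by $1+\epsilon$. This loses $O(\epsilon)\mathrm{opt}$. Every remaining driver pays at least $\epsilon B_{\max}/(2m)\ge w_H$, so her home will have level less than $H$.

Let $\phi(x)$ be the price of the first $x$ edges plus a common offset, chosen uniformly from $[0,W/2)$. Suppose that driver $i$ has a home of level $j$ and $p(P_i)<\epsilon w_j/2=\epsilon w_{j+1}$. Let $j^*$ be the largest level with $p(P_i)<\epsilon w_{j^*}$. Note that $j^*$ does not depend on the offset and that $j^*\ge j+1\ge1$.

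The interval $(\phi(s_i),\phi(t_i)]$ contains a multiple of $w_{j+1}$, and hence a multiple of $w_{j^*}$. Since $w_{j^*}$ divides $W/2$, the latter event has probability $p(P_i)/w_{j^*}<\epsilon$. So for some offset the drivers violating (1) carry at most an $\epsilon$ fraction of the profit. We discard them. ∎

We fix $\phi$, $p$ and $S^0$ for the analysis.

### 2.2 A Structured Solution

We now show that, after a few more deletions, the load of the drivers with homes above a cell has a short approximate description. Let $L=2^\rho$ be the smallest power of two with $L\ge\kappa+2\log_2(1/\epsilon)$, and put
$$\eta=\frac{\epsilon}{8(\rho+1)},\qquad M=2^{\kappa+2}m,\qquad T_0=2\Big(\frac{2L+2}{\eta}+1\Big),\qquad T=\frac{4\kappa}{\epsilon}+(\rho+1)T_0 .$$
We will use that
$$2^\kappa/\epsilon^2\le 2^L\qquad\text{and}\qquad(1+\eta)^{\rho+1}\le1+\epsilon/4\le2 .$$

A number is *round* if it is at most $M$ and has the form $\eta a2^b$ with integers $0\le a\le2/\eta$ and $b\ge0$. A *box* is a function on the edges that equals a constant, its *height*, on some subpath and is zero elsewhere. A *profile* is the sum of

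- a constant function whose value is a multiple of $\eta$ in $[0,M]$, and
- at most $T$ boxes whose heights are demands or round numbers.

Since $\kappa\le N$ and $T=O_\epsilon(\kappa\log^2(2\kappa))$, there are $N^{O_\epsilon(\kappa\log^2(2\kappa))}$ profiles.

**Lemma 7.** *There are a set $S\subseteq S^0$ with $p(S)\ge(1-O(\epsilon))p(S^0)$ and a profile $F_J$ for each cell $J$, equal to $0$ at the root, with the following properties. Here $S_J$ is the set of drivers in $S$ with home $J$.*

1. *If $J'$ is a child of $J$, then $F_{J'}\ge F_J+\ell_{S_J}$ on $E_{J'}$.*
2. *If $S_J$ uses the edge $e$, then $F_J(e)+\ell_{S_J}(e)\le u_e$.*

The rest of this subsection proves Lemma 7. We first create slack that will absorb multiplicative errors.

**Lemma 8.** *There is a set $S^1\subseteq S^0$ with $p(S^1)\ge(1-\epsilon)p(S^0)$, partitioned into* sparse *and* dense *drivers, such that each edge $e$ is used by at most $2\kappa/\epsilon$ sparse drivers and satisfies $\ell_{S^1}(e)+\frac\epsilon4\ell_{\mathrm{dense}}(e)\le u_e$.*

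*Proof.* Let $K=1/\epsilon$. For each $c\in\{0,\dots,\kappa-1\}$, peel the class of drivers in $S^0$ with $2^c\le d_i<2^{c+1}$ completely into layers $1,2,\dots$. Delete, in all classes, the layers whose index lies in the least profitable residue class modulo $K$. This loses at most $\epsilon p(S^0)$. Call a remaining driver sparse if her layer has index at most $K$, and dense otherwise. The bound on sparse drivers follows from Lemma 4.

Fix an edge and a class $c$. The layers of this class that use the edge are $1,\dots,t$ for some $t\ge0$. The deletion frees at least $\lfloor t/K\rfloor2^c\ge\epsilon(t-K)^+2^c$ units on the edge, while the dense drivers of the class use at most $2(t-K)^+2^{c+1}$ units. Summing over $c$ gives the claim. ∎

**Deleting layers.** Next we make room for additive errors. We start with $S^1$ and process the cells by increasing level. Processing a cell $A$ fixes the set $S_A$. We then denote by $D_A$ the dense drivers in $S_A$, and we put $a_A=\lfloor\epsilon^2|D_A|\rfloor$.

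Let $J$ be the next cell. If its level is $(t+2)L$ for an integer $t\ge0$, consider the sets $D_A$ of the ancestors $A$ of $J$ with levels in $[tL,(t+1)L)$. Let $b_J$ be the number of drivers in these sets that have an endpoint in $V_J$. At all other levels let $b_J=0$. Put $z_J=0$ if $J$ is the root, and otherwise
$$z_J=2a_{\mathrm{parent}(J)}+2^{\kappa+1}b_J .$$
Peel $z_J$ layers from the remaining drivers with both endpoints in $V_J$, and delete these layers. The surviving drivers with home $J$ form $S_J$. No later step deletes them. At the end let $S=\bigcup_JS_J$ and $D=\bigcup_JD_J$.

**Lemma 9.** *We have $p(S^1)\le(1+24\epsilon)p(S)$. Moreover, if $S_J$ uses the edge $e$, then*
$$\ell_S(e)+\frac\epsilon4\ell_D(e)+\sum_{A\supseteq J}z_A\le u_e.\tag{2}$$

*Proof.* The edges of $E_J$ cost at most $w(J)$ in total. By Lemma 4 we therefore lose at most $\sum_J2z_Jw(J)$.

The terms $2a_{\mathrm{parent}(J)}$ contribute at most $4\epsilon^2\sum_A|D_A|w(A)$ to this sum. A driver in $D_A$ is counted in $b_J$ for at most two cells $J$, and these have $w(J)\le2^{-L}w(A)$. Through the terms $2^{\kappa+1}b_J$ she thus contributes at most $2^{\kappa+3-L}w(A)\le8\epsilon^2w(A)$. Altogether we lose at most $12\epsilon^2\sum_A|D_A|w(A)$, which is at most $24\epsilon p(S)$ by (1).

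A driver of $S_J$ that uses $e$ has survived the peeling at every $A\supseteq J$. By Lemma 4, at least $z_A$ drivers deleted at $A$ use $e$. Each of them has demand at least $1$, so (2) follows from Lemma 8. ∎

**Rounding the dense drivers.** For a cell $A$ define the function $f_A=\ell_{D_A}+a_A$ on the edges. The added constant limits the range of its nonzero values. For $0\le r\le\rho$ and a cell $J$ of level at least $2^r$, let $f_{J,r}$ be the sum of $f_A$ over the $2^r$ nearest proper ancestors $A$ of $J$.

**Lemma 10.** *There is a sum $R_{J,r}$ of at most $T_0$ boxes with round heights such that*
$$(1+\eta)^rf_{J,r}\le R_{J,r}\le(1+\eta)^{r+1}f_{J,r}\quad\text{on }E_J.$$

*Proof.* All drivers of $D_A$ use the middle edge of $A$. Hence on $E_J$ the function $f_A$ is nondecreasing if $J$ lies in the left child of $A$, and nonincreasing otherwise. Split $f_{J,r}$ accordingly into two monotone functions. We treat each of them separately.

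Let $f$ be one of the two, and let $a$ be the sum of $a_A$ over its at most $L$ summands. Every nonzero value of $f$ is at least $\max\{1,a\}$. On the other hand,
$$f_A\le2^{\kappa+1}|D_A|\le2^{\kappa+1}(a_A+1)/\epsilon^2\le2^{L+1}(a_A+1),$$
so $f\le2^{L+1}(a+L)\le2^{2L+1}\max\{1,a\}$. The nonzero values of $(1+\eta)^rf$ therefore lie in at most $2L+2$ consecutive ranges $[2^b,2^{b+1})$ with $b\ge0$.

Round each value in $[2^b,2^{b+1})$ up to a multiple of $\eta2^b$. This preserves monotonicity, increases values by a factor of at most $1+\eta$, and leaves at most $T_0/2$ distinct nonzero values. These are at most $2\cdot2^{\kappa+1}m=M$, so they are round. By monotonicity, each of them needs one box. ∎

**The profiles.** Let $J$ have level $j$, and let $J[h]$ be the cell of level $h\le j$ that contains $J$. We split the levels $0,\dots,j-1$ into consecutive *blocks*. First come $\lfloor j/L\rfloor$ blocks of length $L$. They are followed by blocks of decreasing lengths, given by the binary expansion of $j\bmod L$. A block $[h-2^r,h)$ has *rank* $r$. It is *old* if $r=\rho$ and $h+L\le j$.

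We define $F_J$ as the sum of the following terms.

- Each block $[h-2^r,h)$ that is not old contributes $R_{J[h],r}$.
- Each old block $[h-L,h)$ contributes the constant $\max\{R_{J[h],\rho}(e):e\in E_{J[h+L]}\}$, where an empty maximum is $0$.
- Each sparse driver of $S$ that uses an edge of $E_J$ and whose home is a proper ancestor of $J$ contributes her load.

*Proof of Lemma 7.* The bound on $p(S)$ follows from Lemmas 8 and 9. At the root the sum defining $F_J$ is empty.

We check that $F_J$ is a profile. At most $\rho+1$ blocks are not old. The constants of the old blocks are multiples of $\eta$, and they add up to at most $2\cdot2^{\kappa+1}\sum_A|D_A|\le M$. Each contributing sparse driver has an endpoint outside $V_J$, so she uses one of the at most two edges that leave $V_J$. By Lemma 8 there are at most $4\kappa/\epsilon$ such drivers.

For property 1, let $J'$ be a child of $J$ and consider only edges of $E_{J'}$. The sparse term of $F_{J'}$ equals the sparse term of $F_J$ plus the load of the sparse drivers in $S_J$.

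Let $r$ be the rank of the last block of $J'$. This block consists of level $j$ and the last $r$ blocks of $J$, which have ranks $r-1,\dots,0$. By Lemma 10, their contributions to $F_J$ together with $\ell_{D_J}\le f_J$ add up to at most $(1+\eta)^rf_{J',r}\le R_{J',r}$. Every other block of $J$ is also a block of $J'$. Its contribution is unchanged, unless it has just become old, in which case it is replaced by its maximum over $E_{J'}$. This proves property 1.

For property 2, let $S_J$ use $e$, so that $e\in E_J$. Put $\alpha=1+\epsilon/4$. A block that is not old contributes at most $\alpha\sum_Af_A(e)$, where $A$ ranges over the ancestors of $J$ with levels in the block.

For an old block $[h-L,h)$, the maximum is attained at some $e'\in E_{J[h+L]}$, and this set also contains $e$. A driver that uses $e'$ but not $e$ has an endpoint in $V_{J[h+L]}$. So the block contributes at most $\alpha\big(\sum_Af_A(e)+2^\kappa b_{J[h+L]}\big)$. Adding up all terms and using $\alpha\le2$, we get
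$$F_J(e)\le\sum_{A\supsetneq J}\Big(\ell_{S_A}(e)+\frac\epsilon4\ell_{D_A}(e)\Big)+\sum_{A\supseteq J}z_A .$$
Property 2 now follows from (2). ∎

### 2.3 Dynamic program

Let $\Gamma=4/\epsilon^2$. A *state* is a triple $(J,v,F)$, where $J$ is a cell, $F$ is a profile, and $v=(v_0,\dots,v_\Gamma)$ is a nondecreasing sequence in $\{0,\dots,n+1\}$. For $a\in[\Gamma]$, *part* $a$ of the state consists of the vertices $x$ with $v_{a-1}\le x<v_a$. These vertices are meant to get a potential in the $a$-th of $\Gamma$ equal half-open subintervals of $J$. Let $E(v)$ be the set of edges with both ends in $\{v_0,\dots,v_\Gamma-1\}$.

Suppose that $s_i$ lies in a part $a\le\Gamma/2$ and $t_i$ lies in a part $b>\Gamma/2$. We call $i$ a *candidate* of the state if $(b-a+1)w(J)/\Gamma\le B_i$. Her *weight* is then $(b-a-1)w(J)/\Gamma$. All candidates use the edge $\{v_{\Gamma/2}-1,v_{\Gamma/2}\}$.

A state whose cell has level $H$ has value $0$. For any other state $(J,v,F)$, let $J_1,J_2$ be the left and right child of $J$, and proceed as follows.

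1. Enumerate all pairs of states $(J_1,v^1,F_1)$ and $(J_2,v^2,F_2)$ such that $v^1_{2a}=v_a$ and $v^2_{2a}=v_{\Gamma/2+a}$ for $0\le a\le\Gamma/2$, and such that $F_h\ge F$ on $E(v^h)$ for $h=1,2$.
2. For each pair define capacities
$$u'_e=\min\{F_h(e)-F(e),\,(u_e-F(e))^+\}\qquad\text{for } e\in E(v^h),\ h=1,2.$$
If $E(v)$ has a further edge $e$, let $u'_e=(u_e-F(e))^+$. Use Theorem 5 to find a $(1+\epsilon)$-approximate maximum-weight set of candidates for these capacities.
3. The value of the state is the maximum, over all pairs, of the weight found plus the values of the two states.

We take the best root state with $v_0=0$, $v_\Gamma=n+1$ and $F=0$. Backtracking gives one state for each cell. Let ALG be the union of the corresponding sets of candidates. Each vertex lies in exactly one part of one chosen state of level $H$. We give it as potential the left end of the corresponding subinterval, and we output ALG with the induced prices.

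**Lemma 11.** *The output is feasible, and its profit is at least the value of the chosen root state.*

*Proof.* By the conditions in Step 1, in every chosen state the vertices of part $a$ get potentials in the $a$-th subinterval of the cell. So the potential is nondecreasing, and a selected candidate pays between $(b-a-1)w(J)/\Gamma$ and $(b-a+1)w(J)/\Gamma$. She can afford this, and she pays at least her weight. A driver is a candidate of at most one chosen state, namely the one at her home.

We claim that the drivers selected at or below a chosen state $(J,v,F)$ put load at most $(u_e-F(e))^+$ on each $e\in E(v)$. We use induction from the leaves. For the middle edge the claim is immediate. For $e\in E(v^h)$ put $x=u_e-F(e)$ and $y=F_h(e)-F(e)\ge0$. The load is at most $\min\{y,x^+\}+(x-y)^+=x^+$. At the root, the claim says that ALG is feasible. ∎

**Lemma 12.** *The chosen root state has value at least $\frac{1-\epsilon}{1+\epsilon}\,p(S)$.*

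*Proof.* For each cell $J$ consider the state with profile $F_J$ whose parts are the preimages under $\phi$ of the subintervals of $J$. By property 1 of Lemma 7, the states of the two children of $J$ form one of the pairs in Step 1.

For $i\in S_J$, inequality (1) gives $2w(J)/\Gamma\le\epsilon p(P_i)$. Hence $(b-a+1)w(J)/\Gamma\le(1+\epsilon)p(P_i)\le B_i$, so $i$ is a candidate, and her weight is at least $(1-\epsilon)p(P_i)$. By properties 1 and 2, the set $S_J$ respects the capacities $u'$. Step 2 therefore finds weight at least $\frac{1-\epsilon}{1+\epsilon}p(S_J)$. The lemma follows by induction over the tree. ∎

There are $N^{O_\epsilon(\kappa\log^2(2\kappa))}$ states. The algorithm makes at most one polynomial-time call to Theorem 5 for each triple of states. Together with Lemmas 6, 7, 11 and 12, this proves Theorem 1.

## 3 Hardness of NuLs-Highway with Unbounded Demand Ratio

ETH states that 3SAT on $n$ variables cannot be solved in time $2^{o(n)}$. We use it through the following result on constraint satisfaction problems with binary constraints (2-CSPs).

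**Theorem 13** ([14, Theorems 1.2 and 4.1]). *Assume ETH. There is a constant $\beta_0>0$ such that, for every $\gamma\in(0,1]$ and computable $f$, the following task cannot be solved in time $f(k)q^{O(k^{1-\gamma})}$. Given a satisfiable 2-CSP with $k$ variables, $O(k)$ constraints and alphabet size $q$, find an assignment that violates at most a $\beta_0$ fraction of the constraints.*

A *projection instance* has variables $1,\dots,k$, labels $[q]$, and a set of arcs $(w,v)$ with $w<v$. Each arc carries a map $h_{wv}:[q]\to[q]$. A labeling $\sigma$ satisfies the arc if $h_{wv}(\sigma_w)=\sigma_v$.

**Lemma 14.** *Assume ETH. There are constants $g$ and $\beta>0$ such that the same lower bound holds for the following task. Given a satisfiable projection instance in which each variable lies on at most $g$ arcs, find a labeling that violates at most $\beta k$ arcs.*

*Proof.* Apply the standard expander replacement ([16]; see [6, Lemma 4.1]) to the 2-CSP. It gives a satisfiable instance with constant degree, the same alphabet, and $O(k)$ variables, none of them isolated. By plurality vote, any assignment for it yields an assignment for the original instance whose fraction of violated constraints is larger by at most a constant factor.

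Next, add one variable for each constraint. Its labels are the satisfying pairs, repeated as needed to get $q^2$ labels. It has two arcs, which project a pair to the two variables of the constraint. Pad the other alphabets to size $q^2$, and number the new variables first. A constraint is satisfied whenever its two arcs are, and the number of variables is at most three times the number of constraints. The claim follows for small enough $\beta$. ∎

### 3.1 Construction

Fix a projection instance as in Lemma 14, and let $g_v\le g$ be the number of arcs entering $v$. Let $\delta=1/25$ and $\omega=4g+9$. Choose a constant $\theta\in(0,\delta]$ with $1/\theta$ integral and
$$25(32g+62)(g+g^2)\,\theta\le\beta.\tag{3}$$
Let $C$ be a constant multiple of $12/\theta$ with $C-1\ge(4g+6)/\theta$. Put
$$Q=C^k,\qquad\pi_v=C^{k-v},\qquad\lambda_v=C^{2k+1-v}.$$
These will be the unit of profit and the units of price and capacity for variable $v$.

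**The path.** It consists of a *central edge* and two *arms*, one on each side. We always list the edges of an arm from the center outwards. Each arm consists of *zones* $1,\dots,k$, in this order. Zone $v$ has the edges
$$y_1,\dots,y_q,\quad z_1,\dots,z_q,\quad x_1,\dots,x_{3q}.$$
Its $y$-edges have capacity $(4g_v+5+\theta)\lambda_v$, and its other edges have capacity $(2g_v+3+\theta)\lambda_v$. The central edge has the same capacity as the $y$-edges of zone $1$.

The *position* of a label $\sigma$ is $\sigma$ on the right arm and $q+1-\sigma$ on the left arm. We write $\bar j=q+1-j$.

**The drivers.** Variable $v$ *owns* the drivers in the table below. The types $\mathsf T_1$ and $\mathsf T_2$ extend into both arms. All other types exist separately on each arm.

In the table, $\sigma$ ranges over $[q]$, and $j$ is its position on the arm in question. The index $w$ ranges over the in-neighbors of $v$, and $h$ is the position of $h_{wv}(\sigma)$. Edges belong to zone $v$ unless stated otherwise. A path "from $e$" or "to $e$" includes $e$, and a path "after $e$" starts with the next edge.

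| Type | Path | Copies | Demand | Budget |
|---|---|---|---|---|
| $\mathsf T_1(\sigma)$ | central edge, and each arm to $y_j$ | $1$ | $(2g_v+3)\lambda_v$ | $\omega Q$ |
| $\mathsf T_2(\sigma)$ | central edge, and each arm to $z_{\bar j}$ | $1$ | $(g_v+2)\lambda_v$ | $\omega Q$ |
| $\mathsf A(\sigma)$ | after $y_j$, to $x_{3j-2}$ | $2Q/\pi_v$ | $\lambda_v\pi_v/(2Q)$ | $\pi_v$ |
| $\mathsf B(\sigma)$ | after $z_{\bar j}$, to $x_{3j}$ | $(2g_v+2)Q/(3\pi_v)$ | $3\lambda_v\pi_v/Q$ | $3\pi_v$ |
| $\mathsf L_w(\sigma)$ (links) | from $x_{3j}$ of zone $w$, to $z_{\bar h}$ | $2Q/\pi_w$ | $\lambda_v\pi_w/(2Q)$ | $\pi_w$ |
| $\mathsf G$ (guards) | from $y_1$ to the end of the arm | $Q/(3\pi_v)$ | $1$ | $3\pi_v$ |

The position of a driver on an arm is the position of her label $\sigma$.

When discussing $v$, we measure loads in units of $\lambda_v$. All copies of one type $\mathsf A(\sigma)$ or $\mathsf L_w(\sigma)$ together have load $1$ and budget $2Q$. All copies of $\mathsf B(\sigma)$ have load $2g_v+2$ and budget $(2g_v+2)Q$. The guards of $v$ on one arm have total budget $Q$.

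All demands, capacities, budgets and numbers of copies are positive integers of size $2^{O(k)}$. Moreover, $\kappa=\Theta(k)$ and $N=2^{O(k)}q^{O(1)}$. We define the targets
$$\tau_v=2\omega+8g_v+10\le16g+28,\qquad\tau=\sum_v\tau_v.$$

### 3.2 Completeness

**Lemma 15.** *If the projection instance is satisfiable, then $\mathrm{opt}\ge(1-\theta)\tau Q$.*

*Proof.* Let $\sigma$ be a satisfying labeling. For each $v$, select all its guards and all its drivers of the types $\mathsf T_1(\sigma_v)$, $\mathsf T_2(\sigma_v)$, $\mathsf A(\sigma_v)$, $\mathsf B(\sigma_v)$ and $\mathsf L_w(\sigma_w)$. Their budgets add up to $\tau_vQ$.

Give the central edge the price $(1-\theta)\omega Q$. In zone $v$ of each arm, give each of $x_{3j-2},x_{3j-1},x_{3j}$ the price $(1-\theta)\pi_v$, where $j$ is the position of $\sigma_v$. All other edges are free.

Every selected driver pays exactly $1-\theta$ times her budget on one group of edges. For $\mathsf T_1$ and $\mathsf T_2$ this is the central edge, for $\mathsf L_w$ it is her part of zone $w$, and for the other types it is her part of zone $v$. The prices $\pi_v$ decrease geometrically, so her remaining edges add at most a $6/(C-1)\le\theta$ fraction of this amount. Thus she can afford her path and pays at least $1-\theta$ times her budget.

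It remains to check the capacities in zone $v$. Since all arcs are satisfied, all selected links of $v$ end at $z_{\bar j}$. Apart from guards, the drivers of $v$ therefore produce the following loads:

- $4g_v+5$ on $y_1,\dots,y_j$, from $\mathsf T_1$, $\mathsf T_2$ and the links;
- $2g_v+3$ after $y_j$ and up to $z_{\bar j}$, from $\mathsf T_2$, the links and $\mathsf A$;
- at most $2g_v+3$ on the rest of the zone, from $\mathsf A$ and $\mathsf B$.

All other traffic in the zone consists of guards and of drivers owned by variables $v'>v$. Its total demand on any edge is at most
$$C^k+(4g+5)\sum_{v'>v}\lambda_{v'}\le\frac{4g+6}{C-1}\lambda_v\le\theta\lambda_v .$$
Finally, every driver on the central edge also uses $y_1$ of zone $1$, which has the same capacity. ∎

### 3.3 Soundness

Fix any feasible solution. From now on, "driver" means selected driver.

Consider a variable $v$, and let $n_1,n_2$ be the numbers of its $\mathsf T_1$- and $\mathsf T_2$-drivers. Two $\mathsf T_1$-drivers would overload $y_1$, and two $\mathsf T_2$-drivers would overload $z_1$. So $n_1,n_2\in\{0,1\}$.

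On a given arm, let $l,a,b$ be the total loads of the links, the $\mathsf A$-drivers and the $\mathsf B$-drivers of $v$. Let $c\le1$ be the fraction of its guards that is selected. By the capacity constraints of $y_1$, $z_1$ and $x_1$, each of the following numbers is at least $-\theta$:
$$\begin{aligned}
r_1&=4g_v+5-(2g_v+3)n_1-(g_v+2)n_2-l,\\
r_2&=2g_v+3-(g_v+2)n_2-l-a,\\
r_3&=2g_v+3-a-b.
\end{aligned}$$

The total budget of the drivers of $v$ is $Q$ times $\omega(n_1+n_2)+\sum_{\text{arms}}(2l+2a+b+c)$. Let $\Pi_vQ$ be what they pay, and let $U_vQ$ be the part of their budgets that they do not pay. We define the *deficit* of $v$ as $\delta_v=\tau_v+6\theta-\Pi_v$. Adding the three equations above on each arm gives
$$\begin{aligned}\delta_v={}&(\omega-4g_v-6)(1-n_1)+(\omega-4g_v-8)(1-n_2)\\&+\sum_{\text{arms}}\Big(1-c+\sum_{t=1}^3(r_t+\theta)\Big)+U_v .\end{aligned}\tag{4}$$
All terms are nonnegative, and the two coefficients in the first line are at least $1$.

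Call $v$ *good* if $\delta_v\le\delta$. Call a driver *tight* if she pays at least $0.9$ times her budget. For a good $v$, equation (4) has the following consequences.

- We have $n_1=n_2=1$, and each arm has a guard of $v$.
- On each arm $|r_t|\le\delta$ for all $t$. Hence $l\ge g_v-\delta$, $\ a=1+r_1-r_2\ge1-2\delta$, and $a+b\ge2g_v+3-\delta$.
- The drivers of $v$ that are not tight have total budget at most $10\delta Q$. Those of types $\mathsf A$, $\mathsf B$ and $\mathsf L$ thus have total load at most $10\delta$.

For a good $v$, let $\sigma_v$ be the label of its $\mathsf T_1$-driver. Label the other variables arbitrarily. The next lemma closes the cycle of inequalities mentioned in the introduction.

**Lemma 16.** *Let $v$ be good, and let $j$ be the position of $\sigma_v$ on an arm. On this arm, $v$ has a tight $\mathsf A$-driver and a tight $\mathsf B$-driver with position $j$, and all its tight $\mathsf B$-drivers have position at least $j$.*

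*Proof.* Let $j'$ be the position of the $\mathsf T_2$-driver of $v$ on this arm.

The edge $y_j$ is used by the $\mathsf T_1$-driver, the $\mathsf T_2$-driver and all links of $v$, with total load $4g_v+5-r_1$. It is also used by all $\mathsf A$-drivers with position less than $j$, so these have load at most $r_1+\theta\le2\delta$. Since $a-2\delta-10\delta>0$, there is a tight $\mathsf A$-driver with a position $j_A\ge j$.

The edge $z_{\bar{j'}}$ is used by the $\mathsf T_2$-driver, all $\mathsf A$-drivers, and all $\mathsf B$-drivers with position greater than $j'$. The latter thus have load at most $g_v+1+\theta-a$. The other $\mathsf B$-drivers have load at least
$$a+b-g_v-1-\theta\ge2-2\delta>10\delta .$$
So there is a tight $\mathsf B$-driver with a position $j_B\le j'$.

If a $\mathsf B$-driver has position less than $j_A$, her path lies within the path of our $\mathsf A$-driver. She then pays at most $\pi_v$ and is not tight. Hence all tight $\mathsf B$-drivers have position at least $j_A$, and
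$$j\le j_A\le j_B\le j'.$$
This holds on both arms. As the two arms order the labels in opposite ways, the $\mathsf T_1$- and $\mathsf T_2$-drivers have the same label. So $j=j'$, and all four positions coincide. ∎

**Lemma 17.** *If $w$ is good, then every tight link that starts in zone $w$ has label $\sigma_w$.*

*Proof.* Let $j$ be the position of $\sigma_w$ on the arm of the link. Take the $\mathsf A$-driver and the $\mathsf B$-driver of $w$ given by Lemma 16. The $\mathsf B$-driver pays at least $2.7\pi_w$. All her edges except $x_{3j-1}$ and $x_{3j}$ lie on the path of the $\mathsf A$-driver, who pays at most $\pi_w$. These two edges therefore cost at least $1.7\pi_w$ together. A link with position less than $j$ uses both and cannot afford them.

A link with position greater than $j$ is edge-disjoint from the $\mathsf B$-driver, and both lie within the path of a guard of $w$. Such a link pays at most $3\pi_w-2.7\pi_w$, so she is not tight. ∎

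**Lemma 18.** *If $v$ and all its in-neighbors are good, then all arcs entering $v$ are satisfied.*

*Proof.* Fix an arm. The tight links of $v$ have load at least $g_v-11\delta$. By Lemma 17 they belong to the $g_v$ types $\mathsf L_w(\sigma_w)$, and each type has load at most $1$. So for every in-neighbor $w$, the links of type $\mathsf L_w(\sigma_w)$ have load at least $1-11\delta$.

Let $j$ and $h$ be the positions of $\sigma_v$ and $h_{wv}(\sigma_w)$, and suppose that $h<j$. The edge $z_{\bar h}$ of zone $v$ is used by these links and by all $\mathsf A$-drivers of $v$. By Lemma 16 it is also used by all tight $\mathsf B$-drivers of $v$. Its load is therefore at least
$$(1-11\delta)+(a+b-10\delta)\ge2g_v+4-22\delta>2g_v+3+\theta ,$$
which exceeds its capacity. Thus $h\ge j$ on both arms, and this means that $h_{wv}(\sigma_w)=\sigma_v$. ∎

*Proof of Theorem 2.* Let $\epsilon_0=\theta$, and start from a satisfiable projection instance. By Lemma 15, a $(1+\theta)$-approximate solution has profit at least $(1-2\theta)\tau Q$. Therefore
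$$\sum_v\delta_v\le2\theta\tau+6\theta k\le(32g+62)\theta k .$$
The deficits are nonnegative, so at most $25(32g+62)\theta k$ variables are not good.

By Lemma 18, every violated arc enters such a variable or an out-neighbor of one. Each variable that is not good thus accounts for at most $g+g^2$ violated arcs. By (3), the labeling $\sigma$ violates at most $\beta k$ arcs, and it can be read off the solution in polynomial time.

Since $\kappa=\Theta(k)$ and $N=2^{O(k)}q^{O(1)}$, a running time of $f(\kappa)N^{O(\kappa^{1-\gamma})}$ is at most $f'(k)q^{O(k^{1-\gamma})}$ for a computable $f'$. This contradicts Lemma 14. ∎

*Proof of Corollary 3.* For bounded $\psi$, apply Theorem 1. Let $\psi$ be unbounded. The demands, capacities and budgets in our construction are at most $2^{O(k)}$, independently of $q$. Append unused edges of capacity $1$ until $\psi(n)$ exceeds this bound. The number of edges needed is bounded by a computable function of $k$. A PTAS for the padded instances would therefore solve the task of Lemma 14 in time $f(k)q^{O(1)}$ for a computable $f$, which contradicts that lemma. ∎
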